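\documentclass[pre,10pt]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The price of transient amplification in linear neural networks with drifting synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Rajan-Abbott network the mean transient amplification grows without bound with the strength of the weights, while the spectrum does not move [W. Tarnowski, arXiv:2011.08215]. We ask how much better another network can do. Let all $N^2$ couplings of a stable real linear network perform independent Brownian motions, and let $\tau$ be the median time at which stability is lost. We prove that, at given time scales of the transient, the mean squared norm is at most of order $1+1/\tau$, for every coupling matrix and every $N$. Large Rajan-Abbott networks with a fixed stability margin attain this order. The bound comes from a resolvent inequality whose dependence on frequency is also sharp. If the drift conserves $k$ weighted sums of the inputs of each neuron, much stronger amplification is possible, but only into $k$ directions. The variance of the squared norm is then asymptotically at least $2/k$ times its squared mean, and this constant is optimal. Excitatory/inhibitory balance is the case $k=1$, where such amplification forces the normalized squared norm to converge to the $\chi^2$ law with one degree of freedom.
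\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a linearized dynamical system decide whether a perturbation eventually dies out, but they do not limit how large it becomes on the way. If the coupling matrix is non-normal, a stable system can amplify its input by orders of magnitude before it relaxes~\cite{TE}. In neuroscience this effect serves to explain selective responses of the sensory cortex~\cite{MM}, short-term memory~\cite{Goldman}, the generation of movements~\cite{HVG14} and the coding of stimuli~\cite{BO}.

Unstructured random networks are poor amplifiers. Their mean squared norm decays monotonically~\cite{CM,EKR}, and strong amplification of noise comes together with slowing down~\cite{HVG12}. Much work has therefore gone into finding better ones, among them feedforward chains~\cite{MM,Goldman}, optimized inhibition~\cite{HVG14}, designs in the Schur basis~\cite{CVA} and, recently, reweighted networks with reported gains of $10^{10}$~\cite{Ferguson}. Tarnowski~\cite{Tarnowski} argued that no optimization is needed. In the model of Rajan and Abbott~\cite{RA}, Dale's principle and excitatory/inhibitory (E/I) balance give an arbitrarily large mean amplification with an unchanged spectrum. He also found that the variance of the response grows as the square of its mean, and he observed an exponential tail numerically.

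Since stability alone puts no ceiling on amplification, networks should be compared by how precisely their weights must be held. Real synapses change spontaneously all the time~\cite{MRL}. Can some network amplify much more than the Rajan-Abbott network and tolerate the same changes? Can a balanced network amplify as much with less variability? In this work we show that, for Brownian drift of the couplings and at given time scales of the transient, the answer to both questions is negative. The underlying inequalities hold for every stable real matrix, with constants independent of its size.

\subsection{Setting}

Let $J$ be a real $N\times N$ matrix which is stable, that is, all its eigenvalues have negative real parts. A delta pulse in the direction $y_0$ produces the trajectory $y(t)=e^{tJ}y_0$. We take $y_0$ uniform on the unit sphere and denote the average over it by an overline. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix, while $\|\cdot\|_{\op}$ is the operator norm. With $U=e^{tJ}$, the mean and the variance of $\|y(t)\|^2$ are~\cite{Tarnowski}
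\begin{equation}
S(t)=\frac1N\|U\|^2,\qquad
\Sigma(t)=\frac{2}{N+2}\left(\frac1N\|UU^T\|^2-S(t)^2\right). \label{eq:SSigma}
\end{equation}
We do not average over $J$. The speed of the transient is measured by the rate $\Omega(t)$, defined by
\begin{equation}
\Omega(t)^2=\frac{1}{S(t)}\max_{0\le r\le t}\overline{\|\dot y(r)\|^2}.
\end{equation}

The couplings drift in a separate, slow time $s$:
\begin{equation}
J_s=J+\frac{1}{\sqrt N}B_sP. \label{eq:drift}
\end{equation}
The entries of $B_s$ are independent standard real Brownian motions, and $P$ is a real orthogonal projector whose kernel has dimension $k<N$. Every neuron thus conserves the same $k$ linear combinations of its incoming weights. We call $P=1$ the \emph{free drift}. The \emph{balanced drift} is $P=\Pi=1-uu^T$ with $u=(1,\ldots,1)^T/\sqrt N$. It has $k=1$ and conserves the row sums.

The lifetime of the network and its median are
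\begin{equation}
T=\inf\{s: J_s\text{ is not stable}\},\qquad \tau=\inf\{s:\Prob(T>s)\le 1/2\}.
\end{equation}
Thus $\sqrt\tau$ is the tolerated change of a weight, in units of the usual synaptic scale $1/\sqrt N$. We write $S_P(t)=\overline{\|Py(t)\|^2}=\|PU\|^2/N$.

\subsection{The role of the resolvent}

Transients and sensitivity are linked by the mean squared gain at the complex frequency $z$,
\begin{equation}
g(z)=\frac1N\|P(z-J)^{-1}\|^2 .
\end{equation}
For the worst perturbation and the worst initial condition, the corresponding link is the classical theory of pseudospectra, Kreiss constants and stability radii~\cite{TE,HP,Qiu}. It does not tell whether a random path in $N^2$ dimensions finds a destabilizing direction.

For random perturbations and $P=1$, Ahmadian, Fumarola and Miller~\cite{AFM} located the edge of the bulk spectrum of $J_s$ at $sg(z)=1$. This holds for $N\to\infty$, after the anomalously small singular values of $z-J$ have been removed from $g$. They also computed mean squared responses, and they associated the removed singular values with outlying eigenvalues. Outliers have been described rigorously, again for $N\to\infty$, for a rank one mean of the Rajan-Abbott type~\cite{Tao} and for classes of matrices of bounded norm~\cite{BC}.

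The closest result at finite $N$ that we know is the law of the first time at which a Wishart process becomes singular, found by Donati-Martin, Doumerc, Matsumoto and Yor~\cite{DDMY}. For $P=1$ it describes when a given \emph{real} $z$ becomes an eigenvalue of $J_s$. Real frequencies, however, miss oscillating transients. A chain of $n$ weakly damped oscillators has the transfer function $((z+\epsilon)^2+1)^{-n}$, which is at most $1$ on the real axis and exponentially large in $n$ near $z=i$. A given non-real $z$ is of no direct use either, because making it an eigenvalue of a real matrix takes two conditions rather than one. Our main task is to deal with these frequencies.

\subsection{Rajan-Abbott model}

Let $G$ have independent real Gaussian entries of mean zero and variance $1/N$. Let $m$ be a deterministic vector with $u^Tm=0$ and $\|m\|^2=NF$, whose positive and negative entries mark the excitatory and the inhibitory neurons. The model is
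\begin{equation}
J=-\mu+X,\qquad X=G\Pi+um^T. \label{eq:RA}
\end{equation}
The E/I balance is the identity $Xu=0$. In the limit $N\to\infty$, Ref.~\cite{Tarnowski} gives
\begin{equation}
S(t)=e^{-2\mu t}\left[I_0(2t)+F(I_0(2t)-1)\right],\qquad
\Sigma(t)=2F^2e^{-4\mu t}(I_0(2t)-1)^2, \label{eq:source}
\end{equation}
where $I_0$ is the modified Bessel function. For large $F$, therefore, $S$ is proportional to $F$ and $\Sigma/S^2$ tends to $2$.

\section{Results}

Our main result says that a large gain anywhere in the right half-plane makes the lifetime short. Put
\begin{equation}
\Gamma=\sup_{\re z>0}\left(\frac{\re z}{|z|}\right)^2 g(z). \label{eq:Gamma}
\end{equation}

\begin{theorem}\label{th:main}
For every $N$, every stable real $J$, every $P$ as in \eqref{eq:drift} and every $s>0$,
\begin{equation}
\Prob(T>s)\le\left(\frac{54}{s\,\Gamma}\right)^{1/5},\qquad\text{and hence}\qquad \tau\,\Gamma\le1728. \label{eq:main}
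\end{equation}
If the exponent $2$ in \eqref{eq:Gamma} is replaced by any smaller one, $\tau\Gamma$ is unbounded already for $N=2$ and $P=1$.
\end{theorem}

We have not optimized any of the numerical constants. The last sentence of the theorem shows that the bound $\tau g(z)\le\text{const}$, which the large $N$ formula for the edge might suggest, is false in general. A real perturbation can move a resonance along the imaginary axis without pushing it across. The factor $(\re z/|z|)^2$ measures how much a network can gain in this way.

In the time domain the theorem limits the transients.

\begin{theorem}\label{th:time}
Let $J$ be real and stable, and let $t>0$.

(a) Replace the delta pulse by the pulse $\varphi(t)=t^2e^{-t/\delta}/(2\delta^3)$ of unit area and width $\delta>0$, so that $\dot y_\varphi=Jy_\varphi+\varphi\, y_0$ and $y_\varphi(0)=0$. Then
\begin{equation}
\overline{\|Py_\varphi(t)\|^2}\le\frac{3200\,t^2}{\delta^4\,\tau}. \label{eq:pulse}
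\end{equation}

(b) For the delta pulse, with $S$, $S_P$ and $\Omega$ taken at time $t$,
\begin{equation}
\sqrt{\frac{S_P}{S}}\le\frac{1}{\sqrt S}+16\left(\frac{\Omega^4t^2}{\tau S}\right)^{1/6}. \label{eq:fraction}
\end{equation}
In particular, under the free drift, with an absolute constant $C$,
\begin{equation}
S(t)\le\max\left\{4,\ \frac{C\,\Omega^4t^2}{\tau}\right\}. \label{eq:tradeoff}
\end{equation}
\end{theorem}

Inequality \eqref{eq:tradeoff} is a lower bound on fine-tuning. At given $\Omega$ and $t$, a large mean amplification $S$ requires the weights to be held to a precision of order $S^{-1/2}$, whatever the architecture.

A network can escape this bound by enforcing constraints on its weights, which is the case $k\ge1$. By \eqref{eq:fraction}, the excess activity then lies almost entirely in the $k$-dimensional kernel of $P$. So few directions cannot average out the randomness of the initial condition.

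\begin{theorem}\label{th:var}
Fix $k\ge1$. Consider any sequence of stable real matrices $J$, projectors $P$ with $k$-dimensional kernels, and times $t$, such that
\begin{equation}
N\to\infty,\qquad S(t)\to\infty,\qquad \frac{\Omega^4t^2}{\tau}=o(S(t)). \label{eq:regime}
\end{equation}
Then $\liminf\Sigma(t)/S(t)^2\ge2/k$. If $k=1$, in particular for the balanced drift, $\|y(t)\|^2/S(t)$ converges in distribution to the square of a standard Gaussian variable.
\end{theorem}

To show that these bounds are attained we need an estimate in the opposite direction.

\begin{theorem}\label{th:RA}
(a) For every stable real $J$, every $P$ and every $s>0$,
\begin{equation}
\Prob(T\le s)\le 86\,s\int_0^\infty(1+t^2)S_P(t)\,dt. \label{eq:converse}
\end{equation}

(b) Fix $\mu>1$ and $t>0$. There are $c,C>0$, depending only on $\mu$ and $t$, with the following property. For each fixed $F\ge0$, with probability tending to one as $N\to\infty$, the network \eqref{eq:RA} is stable and satisfies
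\begin{gather}
c(1+F)\le S(t)\le C(1+F),\qquad \Omega(t)\le C,\\
\frac{c}{1+F}\le\tau\le\frac{C}{1+F}\quad\text{(free drift)},\qquad\qquad \tau\ge c\quad\text{(balanced drift)}.
\end{gather}

(c) On the same event, the direct sum of $k$ copies of this network, with $P=\Pi\oplus\dots\oplus\Pi$, has the same $S$ and $\Omega$, and it satisfies $\tau\ge c$ and $\Sigma\le2S^2/k$.
\end{theorem}

By part (b), the order $1/\tau$ in \eqref{eq:tradeoff} is attained, and no network with comparable $\Omega$ and $t$ beats the Rajan-Abbott network by more than a constant factor. If $F$ grows slowly enough with $N$, the networks in part (c) satisfy \eqref{eq:regime}, so the constant $2/k$ is optimal for every $k$.

For the free drift the proof gives the explicit bound $\tau\le1728(\mu^2-1)/(1+F/\mu^2)+o(1)$. This explains the restriction $\mu>1$: the tolerance vanishes as the network approaches the edge of chaos.

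\section{Discussion}

The spectrum of the Rajan-Abbott network does not depend on $F$, so its amplification appears to cost nothing in stability. Under the free drift there is a cost, a lifetime of order $1/F$. By Theorem~\ref{th:time}, every network with the same amplification and time scales pays at least as much, up to a constant. In this sense the simple construction studied in Ref.~\cite{Tarnowski} is already optimal.

If the neurons actively maintain the E/I balance, the lifetime stays bounded below as $F$ grows, and the cost reappears as variability. The relation $\Sigma\approx2S^2$ in \eqref{eq:source} and the exponential tail seen in Ref.~\cite{Tarnowski} might have been peculiarities of a rank one mean with Gaussian disorder. By Theorem~\ref{th:var}, every network that relies on the balance to reach the regime \eqref{eq:regime} has the same limiting law, with variance $2$ and an exponential tail. To bring the relative standard deviation down to $\epsilon$ in this regime, each neuron must conserve at least $2/\epsilon^2$ combinations of its weights.

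The results concern the linear dynamics and the drift \eqref{eq:drift}, which acts on all pairs of neurons and ignores the signs of the weights. They do not cover a drift restricted to a sparse graph. Indeed, a feedforward chain remains stable if only its forward links change. We also do not claim that the exponent $1/5$ in \eqref{eq:main} or the factor $t^2$ in Theorem~\ref{th:time} is optimal. In particular, we do not know whether $\Omega^4t^2$ in \eqref{eq:tradeoff} can be replaced by $\Omega^2$. The two are of the same order when $\Omega t$ is of order one, as it is at the peak of the Rajan-Abbott transient.

\section{Methods}

\subsection{Drift of the resolvent}

Let $\cD$ be the open set of real matrices $B$ for which $J+BP/\sqrt N$ is stable. Then $T$ is the exit time from $\cD$ of a Brownian motion started at $0$. Its generator is $\cL=\frac12\sum_{ij}\partial^2/\partial B_{ij}^2$. We write $\nabla$ for the gradient in $B$ and $\partial_H$ for the derivative in the direction of a real matrix $H$. For $B\in\cD$ and $\re z\ge0$ put
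\begin{equation}
K=K(B,z)=\frac{1}{\sqrt N}P\left(z-J-\frac{BP}{\sqrt N}\right)^{-1},
\end{equation}
so that $\|K(0,z)\|^2=g(z)$. The resolvent expansion reads
\begin{equation}
K(B+H,z)=K+KHK+KHKHK+O(\|H\|^3),
\end{equation}
and contains neither $N$ nor $P$ explicitly. The matrix units $E_{ij}$ satisfy $\sum_{ij}E_{ij}KE_{ij}=K^T$ and $\sum_{ij}\|A_1E_{ij}A_2\|^2=\|A_1\|^2\|A_2\|^2$. Therefore $\partial_HK=KHK$ and $\cL K=KK^TK$. For $Q=\|K\|^2$ this gives
\begin{equation}
\cL Q=Q^2+2\re\tr(K^\dagger KK^TK),\qquad \|\nabla Q\|\le2\|KK^\dagger K\|. \label{eq:LQ}
\end{equation}
Similarly, let $a$ be a fixed real vector with $v=Ka\ne0$, and let $\ell=\log\|v\|$. Then
\begin{equation}
\partial_H\ell=\frac{\re(v^\dagger KHv)}{\|v\|^2},\qquad
\cL\ell=\frac12\|K\|^2+\frac{\re(v^\dagger KK^Tv)}{\|v\|^2}-\|\nabla\ell\|^2. \label{eq:Lell}
\end{equation}

\begin{lemma}\label{lem:fixed}
Suppose that, at a given $(B,z)$, the vector $a$ maximizes $\|Ka\|$ among real unit vectors. Then at this point
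\begin{equation}
\cL\ell-\tfrac15\|\nabla\ell\|^2\ge-\tfrac12\|v\|^2 .
\end{equation}
If $z$ is real, the right-hand side can be replaced by $+\frac{3}{10}\|v\|^2$.
\end{lemma}

\emph{Proof.} By \eqref{eq:Lell} both sides are homogeneous of degree two in $K$, so we may assume $\|v\|=1$. Then $a$ is an eigenvector of the real symmetric matrix $\re(K^\dagger K)$ with eigenvalue $1$. Hence $v^\dagger K=a^TK^\dagger K=(a+iq)^T$ for a real vector $q$, and $q^Ta=0$ because $v^\dagger Ka=1$. It follows that
\begin{equation}
K=v(a+iq)^T+K_1,\qquad v^\dagger K_1=0,\qquad K_1a=0 .
\end{equation}
Put $\beta=\|q\|$ and $\rho=\|K_1q\|/\beta$, with $\rho=0$ if $q=0$. Testing the maximality of $a$ against $q/\beta$ gives $\beta^2+\rho^2\le1$. Let $\nu=1+\re(v^Tv)=2\|\re v\|^2\in[0,2]$. The three terms of $\cL\ell$ are given by
\begin{align}
\|K\|^2&=1+\beta^2+\|K_1\|^2\ge1+\beta^2+\rho^2,\\
v^\dagger KK^Tv&=v^TK(a+iq)=(1-\beta^2)\,v^Tv+i\,v^TK_1q,\\
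\|\nabla\ell\|^2&=\|a\,\re v^T-q\,\im v^T\|^2=\beta^2+\tfrac12(1-\beta^2)\nu .
\end{align}
The vector $K_1q$ is orthogonal to $v$. The component of $\bar v$ orthogonal to $v$ has squared norm $1-|v^Tv|^2\le\nu(2-\nu)$. Thus $|v^TK_1q|\le\beta\rho\sqrt{\nu(2-\nu)}$, and collecting the terms we get
\begin{equation}
\cL\ell-\tfrac15\|\nabla\ell\|^2+\tfrac12\ \ge\ \tfrac{3}{10}\beta^2+\tfrac12\rho^2+\tfrac25(1-\beta^2)\nu-\beta\rho\sqrt{\nu(2-\nu)}. \label{eq:form}
\end{equation}
Replacing $1-\beta^2$ by $\rho^2$, which is not larger, leaves a quadratic form in $(\beta,\rho)$. This form is nonnegative, since
\begin{equation}
4\cdot\tfrac3{10}\left(\tfrac12+\tfrac25\nu\right)-\nu(2-\nu)=\left(\nu-\tfrac{19}{25}\right)^2+\tfrac{14}{625}>0 .
\end{equation}
For real $z$ the matrix $K$ is real. Then $q=0$ and $\nu=2$, and the right-hand side of \eqref{eq:form} equals $4/5$. \hfill$\square$

\subsection{Following the resonance}

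At a fixed non-real frequency, Lemma~\ref{lem:fixed} allows the gain to decrease under the drift. We recover the loss by letting the frequency move with the matrix. The device of maximizing against a hyperbolic weight and differentiating a smooth supporting function is borrowed from Ahlfors' proof of the Schwarz lemma~\cite{Ahlfors}. Define
\begin{equation}
\cN(K)=\max\Big\{\frac{\|K\|}{\sqrt8},\ \max_{a\in\mathbb R^N,\,\|a\|=1}\|Ka\|\Big\},\qquad
\psi(\theta)=\log\frac{\cos\theta}{1+|\sin\theta|},
\end{equation}
and
\begin{equation}
W(B)=\max_{r\ge0,\ |\theta|<\pi/2}\left[\log\cN\big(K(B,re^{i\theta})\big)+\psi(\theta)\right]. \label{eq:W}
\end{equation}
Here $-\psi$ is the hyperbolic distance to the real axis in the right half-plane. The function $e^{\psi}\cN(K)$ extends continuously to $\cD\times[0,\infty]\times[-\pi/2,\pi/2]$, and it vanishes exactly when $r=\infty$ or $|\theta|=\pi/2$. Hence the maximum is attained and $W$ is continuous on $\cD$. Since $e^{\psi}\ge\frac12\cos\theta$, we have
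\begin{equation}
e^{2W(0)}\ge\Gamma/32. \label{eq:WGamma}
\end{equation}

\begin{lemma}\label{lem:support}
For every $B_0\in\cD$ there is a smooth function $w\le W$ on a neighborhood of $B_0$ such that $w(B_0)=W(B_0)$ and, at $B_0$,
\begin{equation}
\cL w-\tfrac15\|\nabla w\|^2\ge\tfrac{3}{10}e^{2w}. \label{eq:key}
\end{equation}
\end{lemma}

\emph{Proof.} Let $z_0=re^{i\theta}$ be a maximizer in \eqref{eq:W}. Because $K(B,\bar z)$ is the complex conjugate of $K(B,z)$, we may take $\theta\ge0$. If $r=0$, then necessarily $\theta=0$. There are three cases.

\emph{Case 1: $\cN(K)=\|K\|/\sqrt8$ at $(B_0,z_0)$.} Take $w=\frac12\log(Q/8)+\psi(\theta)$, with $z=z_0$ held fixed. Splitting a complex vector into its real and imaginary parts shows that $\|K\|_{\op}^2\le2\cN(K)^2=Q/4$. Both $KK^TK$ and $KK^\dagger K$ therefore have norm at most $Q^{3/2}/4$. By \eqref{eq:LQ}, $\cL Q\ge Q^2/2$ and $\|\nabla w\|^2\le Q/16$. Hence
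\begin{equation}
\cL w-\tfrac15\|\nabla w\|^2=\frac{\cL Q}{2Q}-\tfrac65\|\nabla w\|^2\ge\tfrac{7}{40}Q\ge\tfrac75e^{2w}.
\end{equation}

In the other two cases $\cN(K)=\|Ka\|$ at $(B_0,z_0)$ for some real unit vector $a$. We keep this vector fixed.

\emph{Case 2: $\theta=0$.} Take $w(B)=\ell(B,z_0)$. Then \eqref{eq:key} is the real case of Lemma~\ref{lem:fixed}.

\emph{Case 3: $0<\theta<\pi/2$.} Use the coordinate $\zeta=\log z$, regarded as a point of $\mathbb R^2$, and put
\begin{equation}
f(B,\zeta)=\ell(B,e^\zeta)+\psi(\im\zeta).
\end{equation}
Then $f(B,\zeta)\le W(B)$, with equality at $(B_0,\zeta_0)$. So $\zeta_0$ is an interior maximum of $f(B_0,\cdot)$. We have
\begin{equation}
\psi'(\theta)=-\frac1{\cos\theta},\qquad \psi''(\theta)=-h,\qquad\text{where}\quad h=\frac{\sin\theta}{\cos^2\theta}.
\end{equation}
The vector $v$ is holomorphic in $\zeta$, and we denote its derivative by $v'$. The condition $\nabla_\zeta f=0$ gives
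\begin{equation}
\frac1{\cos\theta}=\|\nabla_\zeta\ell\|=\frac{|v^\dagger v'|}{\|v\|^2}\le\frac{\|v'\|}{\|v\|}. \label{eq:first}
\end{equation}
Let $-\mathcal H$ be the $2\times2$ Hessian of $f$ in $\zeta$. At the maximum $\mathcal H$ is positive semidefinite. The logarithm of the norm of a holomorphic vector is subharmonic, so $\tr\mathcal H\le h$. Both eigenvalues of $\mathcal H$ are thus at most $h$.

Define a linear map $\Lambda$ from real matrices to $\mathbb R^2$ by $\Lambda H=\nabla_\zeta\partial_H\ell$, evaluated at $(B_0,\zeta_0)$, and set
\begin{equation}
w(B_0+H)=f\left(B_0+H,\ \zeta_0+\frac{\Lambda H}{h}\right).
\end{equation}
Then $w\le W$, with equality at $B_0$. At this point $\nabla w=\nabla\ell$ and
\begin{equation}
\partial_H^2w=\partial_H^2\ell+\frac{2\|\Lambda H\|^2}{h}-\frac{(\Lambda H)^T\mathcal H\,(\Lambda H)}{h^2}\ \ge\ \partial_H^2\ell+\frac{\|\Lambda H\|^2}{h}. \label{eq:second}
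\end{equation}
We sum \eqref{eq:second} over an orthonormal basis of real matrices that contains $H_j=ae_j^T$ for $j=1,\ldots,N$, where $e_j$ are the coordinate vectors. This is where we use that $a$ is real. By \eqref{eq:Lell}, $\partial_{H_j}\ell=\re v_j$ identically in $\zeta$, so $\|\Lambda H_j\|=|v_j'|$. Together with \eqref{eq:first} this gives
\begin{equation}
\cL w\ge\cL\ell+\frac{\|v'\|^2}{2h}\ge\cL\ell+\frac{\|v\|^2}{2\sin\theta}.
\end{equation}
The last term exceeds the loss in Lemma~\ref{lem:fixed}, and we obtain
\begin{equation}
\cL w-\tfrac15\|\nabla w\|^2\ge\frac{1-\sin\theta}{2\sin\theta}\|v\|^2\ge\frac{1-\sin\theta}{1+\sin\theta}\|v\|^2=e^{2w}.
\end{equation}
This proves \eqref{eq:key} in all cases. \hfill$\square$

\subsection{Upper bound on the lifetime}

We now prove Theorem~\ref{th:main} by a comparison argument of the kind used for viscosity solutions~\cite{CIL}. Let $D$ be a bounded open set with smooth boundary, with $0\in D$ and $\bar D\subset\cD$. Let $p(s,B)$ be the probability that the Brownian motion started at $B$ stays in $D$ up to time $s$. This function solves $\partial_sp=\cL p$ in $D$, is continuous on $(0,\infty)\times\bar D$, and vanishes on $\partial D$. We claim that
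\begin{equation}
p(s,B)\le\Phi(s,B):=\left(\frac{5}{3s}e^{-2W(B)}\right)^{1/5}. \label{eq:comparison}
\end{equation}

Suppose that this fails at some time $s_1$. As $s\to0$, $\Phi$ tends to infinity uniformly on $\bar D$. So $p-\Phi$ attains a positive maximum over $(0,s_1]\times\bar D$, at a point $(s_0,B_0)$ with $B_0\in D$. There $\Phi<p\le1$, which means that $e^{2W(B_0)}>5/(3s_0)$.

Let $\tilde\Phi$ be $\Phi$ with $W$ replaced by the function $w$ of Lemma~\ref{lem:support}. Then $\tilde\Phi\ge\Phi$ near $B_0$, with equality at $B_0$. Hence $p-\tilde\Phi$ also has a local maximum at $(s_0,B_0)$, possibly one-sided in $s$. At this point $\partial_s(p-\tilde\Phi)\ge0$ and $\cL(p-\tilde\Phi)\le0$, so $(\partial_s-\cL)\tilde\Phi\le0$. On the other hand, by \eqref{eq:key},
\begin{equation}
\frac{(\partial_s-\cL)\tilde\Phi}{\tilde\Phi}=-\frac1{5s_0}+\frac25\left(\cL w-\frac15\|\nabla w\|^2\right)\ge-\frac1{5s_0}+\frac{3}{25}e^{2W(B_0)}>0 .
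\end{equation}
This contradiction proves \eqref{eq:comparison}. Now take $B=0$, let $D$ increase to $\cD$, and use \eqref{eq:WGamma} and $160/3<54$. This gives the first inequality in \eqref{eq:main}. The second follows from $54\cdot2^5=1728$.

For the sharpness we use a weakly damped oscillator, the type of example that also separates the real and complex stability radii~\cite{HP}. Let $L\ge1$, $P=1$ and
\begin{equation}
J=\begin{pmatrix}-1/L&L\\-1/L&-1/L\end{pmatrix},\qquad z=\frac1L+i.
\end{equation}
Every matrix with these signs has a negative trace and a positive determinant, so it is stable. The signs persist until some entry has moved by $1/L$. By Brownian scaling, $\tau\ge c/L^2$ with an absolute $c>0$. Next, $\det(z-J)=4/L^2+4i/L$, so the upper right entry of the resolvent alone gives $g(z)\ge L^4/64$. Finally, $\re z/|z|=(1+L^2)^{-1/2}$. For every $\gamma<2$, therefore, $\tau(\re z/|z|)^\gamma g(z)\to\infty$ as $L\to\infty$. This completes the proof of Theorem~\ref{th:main}.

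\subsection{Evaluation of the transients}

The response $Py_\varphi(t)$ is obtained by applying to $y_0$ a matrix whose Laplace transform is $(1+\delta z)^{-3}P(z-J)^{-1}$. We invert the transform on the line $z=1/t+i\omega$. On this line $\sqrt{g(z)}\le\sqrt\Gamma\,t|z|$ and $|z|\le|1+\delta z|/\delta$, so
\begin{equation}
\Big(\overline{\|Py_\varphi(t)\|^2}\Big)^{1/2}\le\frac{e}{2\pi}\int_{-\infty}^{\infty}\frac{\sqrt{g(z)}}{|1+\delta z|^3}\,d\omega
\le\frac{e\,t\sqrt\Gamma}{2\pi\delta}\int_{-\infty}^{\infty}\frac{d\omega}{1+\delta^2\omega^2}=\frac{e\,t\sqrt\Gamma}{2\delta^2}.
\end{equation}
Since $1728\,e^2/4<3200$, Theorem~\ref{th:main} gives \eqref{eq:pulse}.

To return to the delta pulse, we use $y_\varphi(t)=\int_0^t\varphi(r)y(t-r)\,dr$ and $\int_0^\infty\varphi=1$ to write
\begin{equation}
y(t)-y_\varphi(t)=\int_0^\infty\varphi(r)\big[y(t)-y(\max\{t-r,0\})\big]dr+y_0\int_t^\infty\varphi(r)\,dr .
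\end{equation}
The bracket has root mean square norm at most $r\,\Omega\sqrt S$, and $\int_0^\infty r\varphi(r)\,dr=3\delta$. Hence, for every $\delta>0$,
\begin{equation}
\sqrt{S_P}\le1+3\delta\,\Omega\sqrt S+\frac{57\,t}{\delta^2\sqrt\tau}.
\end{equation}
Put $\eta=\Omega^4t^2/(\tau S)$ and choose $\delta=3\eta^{1/6}/\Omega$. After division by $\sqrt S$, the last two terms add up to $(9+57/9)\eta^{1/6}\le16\eta^{1/6}$. This is \eqref{eq:fraction}. If $P=1$ and $S\ge4$, it forces $\eta\ge32^{-6}$, which is \eqref{eq:tradeoff}. Theorem~\ref{th:time} is proved.

\subsection{Randomness in initial conditions}

Under the assumptions \eqref{eq:regime}, inequality \eqref{eq:fraction} gives $S_P/S\to0$. The projector $1-P$ has Frobenius norm $\sqrt k$, so the Cauchy-Schwarz inequality yields
\begin{equation}
N(S-S_P)=\tr\left[(1-P)UU^T\right]\le\sqrt k\,\|UU^T\| .
\end{equation}
Inserting this in \eqref{eq:SSigma}, we obtain
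\begin{equation}
\frac{\Sigma}{S^2}\ge\frac{2}{N+2}\left[\frac Nk\left(1-\frac{S_P}{S}\right)^2-1\right]\longrightarrow\frac2k .
\end{equation}

For $k=1$ the matrix $(1-P)U$ has rank one. Thus $\|y\|^2=(S-S_P)Z+\|Py\|^2$, where $Z=N(b^Ty_0)^2$ for some unit vector $b$. Since $\overline Z=1$, the mean of $\big|\|y\|^2/S-Z\big|$ is at most $2S_P/S$, which tends to zero. The rescaled coordinate $\sqrt N\,b^Ty_0$ of a uniform point on the sphere converges in distribution to a standard Gaussian variable. This proves Theorem~\ref{th:var}.

\subsection{Lower bound on the lifetime}

To prove Theorem~\ref{th:RA}(a), write $K'=\partial_zK$ and define on $\cD$
\begin{equation}
V(B)=\frac1{2\pi}\int_{-\infty}^\infty\left(\|K(B,i\omega)\|^2+\|K'(B,i\omega)\|^2\right)d\omega .
\end{equation}
By Plancherel's theorem $V(0)=\int_0^\infty(1+t^2)S_P(t)\,dt$. The matrix $K$ and its derivatives are $O(1/(1+|\omega|))$, locally uniformly in $B$. So $V$ is smooth and may be differentiated under the integral. Since $\|K\|^2$ vanishes at $\omega=\pm\infty$,
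\begin{equation}
\sup_\omega\|K\|^2\le\int_{-\infty}^\infty\|K\|\,\|K'\|\,d\omega\le\pi V. \label{eq:sobolev}
\end{equation}
By \eqref{eq:LQ}, $\cL\|K\|^2\le3\|K\|^4$. The identities $\partial_HK'=K'HK+KHK'$ and $\cL K'=(KK^TK)'$ give in the same way $\cL\|K'\|^2\le(4+6)\|K\|^2\|K'\|^2$. Together with \eqref{eq:sobolev},
\begin{equation}
\cL V\le10\pi V^2. \label{eq:LV}
\end{equation}

If $T<\infty$, then $V(B_r)\to\infty$ as $r\uparrow T$. Indeed, $J_Tx=i\omega x$ for some real $\omega$ and some $x\neq0$. We have $Px\ne0$, since otherwise $Jx=i\omega x$, contrary to the stability of $J$. In the identity $K(B_r,i\omega)(i\omega-J_r)x=Px/\sqrt N$ the vector $(i\omega-J_r)x$ tends to zero. So $\|K(B_r,i\omega)\|\to\infty$, and \eqref{eq:sobolev} applies.

We may assume $V(0)<1/(10\pi s)$, as otherwise \eqref{eq:converse} is trivial. Let $\sigma$ be the first time at which $V(B_r)$ reaches $1/(10\pi s)$. Then $T\le s$ implies $\sigma<T\le s$. By \eqref{eq:LV} and It\^o's formula, $e^{-r/s}V(B_r)$ stopped at $\sigma$ is a bounded supermartingale. Hence $\Prob(\sigma\le s)\le10\pi e\,sV(0)\le86\,sV(0)$, which is \eqref{eq:converse}. In particular,
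\begin{equation}
\tau\ge\frac{1}{172\,V(0)}. \label{eq:taulower}
\end{equation}

\subsection{Randomness in the coupling matrix}

It remains to treat the model \eqref{eq:RA}. Let $G_1=\Pi G\Pi$, which is a real Ginibre matrix on $u^\perp$. We use two known facts, valid for fixed integers $j,n\ge0$ as $N\to\infty$. First, $\|G_1^n\|_{\op}\le n+2$ with probability tending to one~\cite{BY}. Second, $\frac1N\tr[G_1^j(G_1^T)^n]\to\delta_{jn}$ in probability~\cite{EKR}.

Since $X=X\Pi$ and $\Pi X=G_1$, for $n\ge1$ we have
\begin{equation}
X^n=XG_1^{n-1}=G_1^n+u\,\tilde m^TG_1^{n-1},\qquad \tilde m=m+\Pi G^Tu. \label{eq:powers}
\end{equation}
Put $\lambda=(1+\mu)/2>1$ and choose $n_0\ge1$ with $n_0+2\le\lambda^{n_0}$. We apply the first fact for $n\le n_0$ and use submultiplicativity. With probability tending to one, $\|G_1^n\|_{\op}\le C\lambda^n$ for all $n$ at once, and also $\|X\|\le\|G\|+\|m\|\le C\sqrt{N(1+F)}$. On this event $J$ is stable, and for all $n\ge0$
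\begin{equation}
\|X^n\|\le C\sqrt{N(1+F)}\,\lambda^n,\qquad \|\Pi X^n\|\le C\sqrt N\,\lambda^n. \label{eq:geom}
\end{equation}
The constants depend only on $\mu$. Summing the exponential series gives, for all $r\ge0$,
\begin{equation}
S(r)+\overline{\|\dot y(r)\|^2}\le C(1+F)e^{-(\mu-1)r},\qquad S_\Pi(r)\le Ce^{-(\mu-1)r}. \label{eq:decay}
\end{equation}
By \eqref{eq:taulower}, this proves both lower bounds on $\tau$ in Theorem~\ref{th:RA}(b).

The vector $\tilde m$ lies in $u^\perp$, is independent of $G_1$, and satisfies $\|\tilde m\|^2/N\to F$. By the rotational invariance of $G_1$, its direction may be taken uniform on the sphere of $u^\perp$. A quadratic form of bounded operator norm on this sphere has variance $O(1/N)$ around its normalized trace. Therefore $\tilde m^TG_1^j(G_1^T)^n\tilde m/N\to F\delta_{jn}$. The two terms in \eqref{eq:powers} have orthogonal ranges, and $\tr X^n=\tr G_1^n$ for $n\ge1$. Thus, in probability,
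\begin{equation}
\frac1N\tr\left[X^j(X^T)^n\right]\to(1+F)\,\delta_{jn}\qquad\text{for }(j,n)\ne(0,0).
\end{equation}

By \eqref{eq:geom} we may take this limit term by term in the power series of $e^{tX}$ and of $(\mu-X)^{-1}$. The first series recovers Tarnowski's formula \eqref{eq:source} for $S(t)$, as a limit in probability. This gives $S(t)\ge c(1+F)$, and then $\Omega(t)\le C$ by \eqref{eq:decay}. For $P=1$ the second series gives
\begin{equation}
\Gamma\ge g(0)\to\frac{1}{\mu^2}+(1+F)\sum_{n\ge1}\mu^{-2n-2}=\frac{1+F/\mu^2}{\mu^2-1}.
\end{equation}
Theorem~\ref{th:main} now yields the upper bound on $\tau$, which completes part (b).

For part (c), a direct sum of $k$ identical blocks has the same $S$, $S_P$ and $\Omega$ as one block, so \eqref{eq:taulower} again gives $\tau\ge c$. If one block has size $N$ and propagator $U$, then \eqref{eq:SSigma} applied to the sum gives
\begin{equation}
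\Sigma\le\frac{2k\|UU^T\|^2}{(kN)^2}\le\frac{2\|U\|^4}{kN^2}=\frac{2S^2}{k}.
\end{equation}
This completes the proof of Theorem~\ref{th:RA}.

\end{document}
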